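# The Error Exponent of Compressed Fisher Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the misclassification probability of Fisher's Linear Discriminant (FLD) on a Gaussian random projection of the data, averaged over the projection.

Earlier finite-dimensional guarantees are upper bounds that summarise the covariance by its extreme eigenvalues or its trace. We prove upper and lower bounds that share one exponent. They concern the true generalisation error, hold for arbitrary class distributions, and allow a misspecified or singular model covariance. The exponent balances a margin error of two ridge discriminants in the data space against an explicit cost computed from the spectrum. For Gaussian classes we also give a one-parameter exponent, which is never smaller than that of Durrant and Kabán and can exceed it by an arbitrarily large factor. Sufficient and necessary conditions on the projection dimension follow.

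**Categories and Subject Descriptors:** I.5.1 [Pattern Recognition]: Models, Statistical

**General Terms:** Theory

**Keywords:** Random Projection, Linear Discriminant Analysis, Error Exponent, Ridge Regularisation

## 1. INTRODUCTION

Random projection is a cheap way to reduce dimension, and it can be chosen before any data are seen. For classification, its price is the error it adds. In this paper we determine that error, on the exponential scale, for FLD learned and applied after multiplication by a $k\times d$ Gaussian matrix $R$.

Durrant and Kabán [5, Theorem 4.8] consider two Gaussian classes with covariance $\Sigma$ and model covariance $\hat\Sigma$. They bound the estimated error, averaged over $R$, by

$$\left(1+\frac g4\cdot\frac{\|\hat\mu_1-\hat\mu_0\|^2}{d\,\lambda_{\max}(\Sigma)}\right)^{-k/2}. \tag{1.1}$$

Here $g=4\kappa/(1+\kappa)^2$, and $\kappa$ is the ratio of the extreme eigenvalues of $\hat\Sigma^{-1}\Sigma$. A single direction of large variance makes (1.1) uninformative, even if that direction is irrelevant to the task. So does a single badly modelled direction.

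Several later studies refine this analysis. In [6] the same authors tighten their bound. In [12] and [11] the ambient dimension is replaced by an effective dimension, the latter paper using bounds on the extreme eigenvalues of the projected covariance. In [7] Durrant and Kabán find the exact probability that projection flips the sign of a Euclidean inner product, and use it to bound the error of empirical risk minimisers. We borrow their idea of fixing the query point first. For FLD, however, the inner product itself depends on $R$ through an inverse covariance.

Another line of work relates projection to ridge regularisation. Dereziński et al. [4] approximate the expected projection matrix by a resolvent, and LeJeune et al. [13] prove an asymptotic equivalence between sketched and ridge inverses. Elkhalil et al. [9] find the asymptotic error of projected FLD with known statistics, while [8, 16] treat ensembles. These results describe a typical projection or an averaged discriminant. When the average error is small it can be dominated by rare projections, whose probability they do not determine.

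We determine the contribution of these rare projections. To our knowledge this gives the first matching upper and lower error exponents for compressed FLD with general covariance. We need no assumption on the class distributions or on the quality of the estimates.

Sections 2 and 3 set out the problem and the classifier. Section 4 contains the results, and Section 5 discusses their limits. One longer proof is given in the appendix.

## 2. THE LEARNING PROBLEM

We condition on a training set. It supplies estimated means $\hat\mu_0\ne\hat\mu_1$ and a positive semidefinite model covariance $A=\hat\Sigma$, with rank $\rho$ and eigenvalues $\alpha_1\ge\dots\ge\alpha_d$. For example, $A$ may be the pooled sample covariance of fewer than $d$ observations.

The labelled query $(\mathbf x_q,y)\in\mathbb R^d\times\{0,1\}$ has an arbitrary distribution. Put

$$\delta=\hat\mu_1-\hat\mu_0,\qquad z=(2y-1)\left(\mathbf x_q-\frac{\hat\mu_0+\hat\mu_1}{2}\right).$$

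The matrix $R$ is independent of the data and has $k<\rho$ rows. Its entries are independent centred Gaussians. Their common variance does not affect the classifier, so we take it to be one.

## 3. FISHER'S LINEAR DISCRIMINANT

As in (1.1), the model priors are equal. In the projected space FLD uses the means $R\hat\mu_y$ and the covariance $RAR^T$. Counting ties as errors, its average generalisation error is

$$\mathrm{Err}=\Pr_{R,z}[\delta^TKz\le0],\qquad K=R^T(RAR^T)^{-1}R .$$

The *estimated error* $\widehat{\mathrm{Err}}$ is the special case in which class $y$ is $\mathcal N(\hat\mu_y,\Sigma)$, so that $z\sim\mathcal N(\delta/2,\Sigma)$.

## 4. RESULTS

### 4.1 Roadmap

The main result is Theorem 4.6, a two-sided bound on Err. Corollary 4.7 extracts the exponent. Theorem 4.8 gives the direct comparison with (1.1), and Corollary 4.9 treats the choice of $k$.

#### 4.1.1 Structure of proof

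For a fixed query, only the restriction of $K$ to the plane of $\delta$ and $z$ matters. On this plane $K$ lies between two ridge inverses with random parameters. We compute the joint density of these parameters to within a constant factor, by comparison with an exactly solvable inverse Wishart model. Integrating the density gives both sides of the theorem.

**Table 1: Notation**

| Quantity | Symbol |
|---|---|
| Ridge inverse, $\lambda>0$ | $G_\lambda=(A+\lambda I)^{-1}$ |
| Effective dimension | $\nu(\lambda)=\operatorname{tr}AG_\lambda$ |
| Solution of $\nu(\lambda)=j$ | $\lambda_j$ |
| Weighted norm | $\lVert x\rVert_D=(x^TDx)^{1/2}$ |
| Standard normal distribution function | $\Phi$ |

### 4.2 Preliminaries: Ridge discriminants in the data space

The function $\nu$ decreases from $\rho$ to $0$, while $\lambda\nu(\lambda)$ increases. For $0<s<t$ let $D=G_s-G_t$, and define

$$\mathcal C(s,t)=\{z:\ \delta^T(G_s+G_t)z\le\|\delta\|_D\|z\|_D\},$$

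$$\mathcal L(s,t)=\Pr_z[z\in\mathcal C(s,t)],\qquad J(s,t)=\frac12\int_s^t|k-\nu(\lambda)|\frac{d\lambda}{\lambda}.$$

Neither $\mathcal L$ nor $J$ involves $R$. We call $\mathcal L$ the *ridge margin error*, for the following reason.

**Lemma 4.1.** *We have $z\in\mathcal C(s,t)$ if and only if $\delta^T\Omega z\le0$ for some symmetric $\Omega$ with $G_t\preceq\Omega\preceq G_s$. If $U=[\delta,z]$ has rank two, this is also equivalent to $B_{12}\le0$ for some symmetric $B$ with $U^TG_tU\preceq B\preceq U^TG_sU$.*

*Proof.* Write $\Omega=G_t+D^{1/2}CD^{1/2}$ with $0\preceq C\preceq I$. The minimum of $u^TCv$ over such $C$ is the least eigenvalue of $(uv^T+vu^T)/2$, namely $(u^Tv-\|u\|\|v\|)/2$. Hence the minimum of $\delta^T\Omega z$ is $\frac12[\delta^T(G_s+G_t)z-\|\delta\|_D\|z\|_D]$. The same calculation with $U^TDU$ gives the same minimum for $B_{12}$. ∎

In particular, $\mathcal C(s,t)$ grows with the interval $[s,t]$.

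### 4.3 Tools from probability and matrix analysis

Let $a\in[0,\infty)^n$ have at least $k$ positive entries. Toss $n$ independent coins with head probabilities $p_i(\lambda)=a_i/(a_i+\lambda)$. The set of heads equals $S$ with probability

$$P_\lambda(S)=\lambda^{-|S|}a_S\prod_{i=1}^n(1+a_i/\lambda)^{-1},\qquad a_S=\prod_{i\in S}a_i .$$

Let $N^a_\lambda$ be the number of heads and $\nu_a(\lambda)$ its mean. Define $\Pi(\lambda)=\Pr[N_\lambda^a\ge k]$ and

$$h(\lambda)=\sum_{|S|=k}P_\lambda(S)\sum_{i\in S}(1-p_i(\lambda)),$$

$$H_a(s,t)=\sum_{|S|=k}\sqrt{P_s(S)P_t(S)}\sum_{i,j\in S,\ i\ne j}(1-p_i(t))(1-p_j(s)).$$

**Lemma 4.2.** *Let $j\ge1$ be an integer, at most the number of positive $a_i$.*

1. *The derivative of $\log\Pr[N^a_\lambda=j]$ in $\log\lambda$ is $\nu_a(\lambda)-j$. Also, $\Pr[N^a_t\ge j]\le\exp\left(-\int_0^t(j-\nu_a)_+\,d\lambda/\lambda\right)$.*
2. *If $\nu_a(\lambda)=j$, then $\Pr[N_\lambda^a=j]\ge1/(4j)$.*
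3. *We have $h=-d\Pi/d\log\lambda$ and $\Pi(1-\Pi)\le h\le k\Pi$.*

*Proof.* The derivative in part 1 follows from the formula for $P_\lambda$. The corresponding derivative of $\log\Pr[N^a_\lambda\ge j]$ is therefore at most $\nu_a-j$. Integrate this over the range where $\nu_a\le j$.

For part 2, an integer mean of a sum of independent Bernoulli variables is a mode [3]. By Markov's inequality, the values $0,\dots,2j-1$ carry at least half the mass.

For part 3, both $h$ and $-d\Pi/d\log\lambda$ equal

$$\sum_ip_i(1-p_i)\Pr[\text{the coins other than } i \text{ show } k-1\text{ heads}].$$

The Efron–Stein inequality [2] bounds the variance of $\mathbf 1\{N_\lambda^a\ge k\}$ by this sum. Finally, $h\le k\Pr[N^a_\lambda=k]$. ∎

**Lemma 4.3** (Inverse Wishart forms). *Let $X\in\mathbb R^{k\times n}$ and $Z\in\mathbb R^{k\times r}$ be independent standard Gaussian matrices, with $r\le k$. Put $W=X\operatorname{diag}(a)X^T$ and $\tilde B=Z^TW^{-1}Z$.*

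1. *If $r=1$, the density of $\log(1/\tilde B)$ at $\log\lambda$ lies between $\sqrt{h(\lambda)}/\pi$ and $(k/8\pi)^{1/4}\sqrt{h(\lambda)}$.*
2. *If $r=2$, the density of $(\tilde B_{11},\tilde B_{12},\tilde B_{22})$ at $\operatorname{diag}(1/t,1/s)$ is $(st)^{3/2}H_a(s,t)/(4\pi)$.*

For complex Gaussians and $r=1$, the exact law is known from antenna combining [10], and large deviations are studied in [14]. The comparison below between mean absolute determinants and square roots of permanents is in the spirit of [1].

*Proof.* Given $W$, the matrix $Y=W^{-1/2}Z$ has density $(2\pi)^{-kr/2}(\det W)^{r/2}e^{-\operatorname{tr}(Y^TWY)/2}$. Pass to polar coordinates $Y=\Theta\tilde B^{1/2}$, where $\Theta^T\Theta=I$ [15, Section 2.1], and integrate out $X$ and $\Theta$. The law of $W$ is rotation invariant, so the density of $\tilde B$ at $\operatorname{diag}(1/t_1,\dots,1/t_r)$ is

$$\frac{(t_1\cdots t_r)^{-(k-r-1)/2}}{2^{kr/2}\Gamma_r(k/2)}\ \mathrm E\Big[(\det W)^{r/2}\exp\Big(-\sum_{j\le r}\frac{W_{jj}}{2t_j}\Big)\Big], \tag{4.1}$$

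where $\Gamma_r$ is the multivariate gamma function.

The exponential factor contributes the constant $\prod_{i,j}(1+a_i/t_j)^{-1/2}$ and changes the variance of $X_{ji}$ to $1-p_i(t_j)$ for $j\le r$. Write $\mathrm E'$ for expectation with these variances. By the Cauchy–Binet formula, $\det W=\sum_{|S|=k}a_S(\det X_S)^2$. Each $\mathrm E'(\det X_S)^2$ is the permanent of the matrix of variances.

For $r=2$ this permanent is $(k-2)!\sum_{i\ne j\in S}(1-p_i(t))(1-p_j(s))$. Since $2^k\Gamma_2(k/2)=4\pi(k-2)!$, part 2 follows.

For $r=1$ the permanent is $(k-1)!\sum_{i\in S}(1-p_i)$. The upper bound follows from $\mathrm E'\sqrt{\det W}\le\sqrt{\mathrm E'\det W}$ and

$$\frac{(k-1)!}{2^k\Gamma(k/2)^2}=\frac{\Gamma((k+1)/2)}{2\sqrt\pi\,\Gamma(k/2)}\le\sqrt{\frac k{8\pi}} .$$

For the lower bound, convexity of the Euclidean norm gives $\mathrm E'\sqrt{\det W}\ge\big(\sum_Sa_S(\mathrm E'|\det X_S|)^2\big)^{1/2}$. By Gram–Schmidt, $|\det X_S|$ is the length of its first row times independent variables $\chi_{k-1},\dots,\chi_1$. By convexity again, that length has mean at least $\big(\frac2\pi\sum_{i\in S}(1-p_i)\big)^{1/2}$. The $\chi$ variables contribute $2^{(k-1)/2}\Gamma(k/2)/\sqrt\pi$. Substitution in (4.1) finishes the proof. ∎

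We shall use Weyl's inequalities in the following form. If a positive semidefinite matrix of rank $r$ is subtracted from $A$, the largest $d-r$ eigenvalues of the result satisfy $\alpha_{i+r}\le a_i\le\alpha_i$.

**Lemma 4.4** (One direction). *For $u\ne0$ and $t>0$,*

$$\frac{2}{\pi\sqrt k}\Pr[N^\alpha_t\ge k+1]^{1/2}\le\Pr_R[u^TKu\le u^TG_tu]\le\tfrac32k^{1/4}\Pr[N_t^\alpha\ge k]^{1/2},$$

$$\Pr_R[u^TKu>u^TG_tu]\le\tfrac32k^{1/4}\Pr[N^\alpha_t\le k]^{1/2}.$$

*Proof.* The matrix $M=A-uu^T/(u^TG_tu)$ has eigenvector $G_tu$ with eigenvalue $-t$. Let $a$ list its other eigenvalues. By Schur complements, $u^TKu\le u^TG_tu$ holds exactly when $RMR^T\succeq0$. In an eigenbasis of $M$ this reads $W-tZZ^T\succeq0$, that is, $1/\tilde B\ge t$ in Lemma 4.3(1).

By Lemma 4.2(3),

$$\frac h{\sqrt{k\Pi}}\le\sqrt h\le\frac h{\sqrt{\Pi(1-\Pi)}} .$$

Integrating over $\log\lambda\ge\log t$ shows that the probability is at least $2\sqrt{\Pi(t)}/(\pi\sqrt k)$ and at most

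$$2(k/8\pi)^{1/4}\arcsin\sqrt{\Pi(t)}\le\tfrac32k^{1/4}\sqrt{\Pi(t)} .$$

Integrating over $\log\lambda<\log t$ bounds the complementary probability by $\frac32k^{1/4}\sqrt{1-\Pi(t)}$. Finally, Weyl's inequalities place $N^a_t$ stochastically between $N_t^\alpha-1$ and $N_t^\alpha$. ∎

The central step is the analogue for two directions, which is proved in the appendix.

**Lemma 4.5** (Two directions). *Let $2\le k\le\rho-2$ and let $U\in\mathbb R^{d\times2}$ have rank two. Put $Q_\lambda=U^TG_\lambda U$. Almost surely there are unique $0<s<t$ and $\theta\in[0,\pi)$ such that*

$$U^TKU=Q_t+\Delta^{1/2}\omega\omega^T\Delta^{1/2},\qquad \Delta=Q_s-Q_t,\quad\omega=(\cos\theta,\sin\theta)^T. \tag{4.2}$$

*The triple $(\log s,\log t,\theta)$ has a density $f$. At almost every point with $s<t$ there is a vector $a\in\mathbb R^{d-2}$, with $\alpha_{i+2}\le a_i\le\alpha_i$, such that*

$$\frac1{4\pi}\Big(1-\frac st\Big)H_a(s,t)\le f\le\frac4\pi\cdot\frac ts\,H_a(s,t). \tag{4.3}$$

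### 4.4 Main result: Two-sided bound on FLD in the projected space

Call a pair $(s,t)$ *admissible* if $0<s\le\lambda_{k+2}$ and $t\ge\lambda_{k-2}$.

**Theorem 4.6.** *Let $3\le k\le\rho-3$. For every distribution of the labelled query,*

$$\frac1{130}\sup_{s,t}\Big(\frac{s}{kt}\Big)^{5}e^{-J(s,t)}\mathcal L(s,t)\ \le\ \mathrm{Err}\ \le\ 4\sup_{s,t}\Big(\frac{kt}{s}\Big)^{3}e^{-J(s,t)}\mathcal L(s,t),$$

*where both suprema are over admissible pairs.*

*Proof.* Fix $z$, for now linearly independent of $\delta$, and apply Lemma 4.5 to $U=[\delta,z]$. An error occurs exactly when the off-diagonal entry of (4.2) is nonpositive.

Every vector $a$ in that lemma has $\nu-2\le\nu_a\le\nu$. Also, $P_s(S)/P_t(S)$ is the same for all $S$ of size $k$, so

$$\Psi:=\sum_{|S|=k}\sqrt{P_s(S)P_t(S)}=\sqrt{\Pr[N_s^a=k]\,\Pr[N_t^a=k]} .$$

**Step 1: Upper bound.** For any $s<t$, put $s'=\min(s,\lambda_{k+2})$ and $t'=\max(t,\lambda_{k-2})$. Apply Lemma 4.2(1) on $[s',\lambda_{k+2}]$ and on $[\lambda_{k-2},t']$. Between these intervals $|k-\nu|\le2$. Hence

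$$\Psi\le\exp\Big(-\frac12\int_{s'}^{t'}(|k-\nu|-2)\frac{d\lambda}\lambda\Big)=\frac{t'}{s'}e^{-J(s',t')}.$$

Since $H_a\le k^2\Psi$, (4.3) gives $f\le(4k^2/\pi)(t'/s')^2e^{-J(s',t')}$.

The matrix (4.2) lies between $Q_t$ and $Q_s$. By Lemma 4.1, an error therefore forces $z\in\mathcal C(s',t')$, and so

$$\Pr_R[\delta^TKz\le0]\le4k^2\iint_{s<t}\mathbf 1\{z\in\mathcal C(s',t')\}\Big(\frac{t'}{s'}\Big)^2e^{-J(s',t')}\frac{ds}s\frac{dt}t. \tag{4.4}$$

This also holds for $z=c\delta$. If $c>0$, the left side is zero. If $c\le0$, the indicator is always one, and the right side dominates the integral of a probability density.

Put $w=\log(\lambda_{k-2}/\lambda_{k+2})$. Splitting according to whether $s=s'$ and whether $t=t'$ gives

$$\iint_{s<t}\frac{s'}{t'}\frac{ds}s\frac{dt}t=e^{-w}\big(1+2(w+1)+w^2/2\big)\le3 .$$

Average (4.4) over $z$ and take the supremum of $(t'/s')^3e^{-J}\mathcal L$ outside the integral. As $12k^2\le4k^3$, the upper bound follows.

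**Step 2: A lower bound on the density.** Let $(s,t)$ be admissible and put $\eta=s/(kt)$. Since $s\nu(s)\le t\nu(t)$, we have $s/t\le(k-2)/(k+2)$. Thus $1-s/t\ge2/k$ and $\eta<1/11$.

For $|S|=k$ we have $\sum_{i\in S}(1-p_i(t))\ge k-\nu_a(t)\ge2$, and each summand is at most one. Also $1-p_j(s)\ge(s/t)(1-p_j(t))$. The inner sum in $H_a$ is therefore at least $2s/t$.

Next, $\nu_a$ equals $k$ somewhere in $[s,t]$. Starting from that point, parts 1 and 2 of Lemma 4.2 give

$$\Psi\ge\frac1{4k}\exp\Big(-\frac12\int_s^t|k-\nu_a|\frac{d\lambda}\lambda\Big)\ge\frac\eta4e^{-J(s,t)} .$$

Hence, at almost every admissible point,

$$f\ge\frac{\eta^2}{4\pi}e^{-J(s,t)}. \tag{4.5}$$

**Step 3: A region of errors.** Fix an admissible $(s,t)$ with $z\in\mathcal C(s,t)$. Lemma 4.1 gives a matrix $B_0$ with $Q_t\preceq B_0\preceq Q_s$ and $(B_0)_{12}\le0$. Consider all pairs $(s_1,t_1)$ for which $\log(s/s_1)$ and $\log(t_1/t)$ lie in $[\eta,2\eta]$. These are admissible.

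On an eigenvector of $A$ with eigenvalue $\alpha$, the ratios of $G_t-G_{t_1}$ and of $G_{s_1}-G_s$ to $G_{s_1}-G_{t_1}$ are

$$\frac{t_1-t}{t_1-s_1}\cdot\frac{\alpha+s_1}{\alpha+t}\qquad\text{and}\qquad\frac{s-s_1}{t_1-s_1}\cdot\frac{\alpha+t_1}{\alpha+s}.$$

Both are at least $(1-e^{-\eta})e^{-2\eta}k\eta\ge\eta^2$. With $\Delta_1=Q_{s_1}-Q_{t_1}$, it follows that

$$B_0=Q_{t_1}+\Delta_1^{1/2}C\Delta_1^{1/2},\qquad \eta^2I\preceq C\preceq(1-\eta^2)I .$$

As a function of $C$, the off-diagonal entry of $\Delta_1^{1/2}C\Delta_1^{1/2}$ is $\operatorname{tr}(C\Xi)$, for a symmetric $\Xi$ with eigenvalues $\xi_+>0>\xi_-$. If $\omega$ is within angle $\eta$ of the eigenspace of $\xi_-$, then

$$\omega^T\Xi\omega\le\eta^2\xi_++(1-\eta^2)\xi_-\le\operatorname{tr}(C\Xi).$$

Every such triple $(s_1,t_1,\theta)$ therefore produces an error. These triples fill volume $2\eta^3$ in the coordinates of Lemma 4.5.

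Since $\nu(s_1)\le kt/s_1\le e^{2\eta}/\eta$, we have

$$J(s_1,t_1)-J(s,t)\le\eta(k+\nu(s_1))\le1+e^{2\eta}.$$

Also $s_1/(kt_1)\ge e^{-4\eta}\eta$ and $8\eta+1+e^{2\eta}<3$. Applying (4.5) throughout the region gives

$$\Pr_R[\delta^TKz\le0]\ge\frac{\eta^5}{2\pi e^3}e^{-J(s,t)}\ge\frac{\eta^5}{130}e^{-J(s,t)} .$$

If instead $z=c\delta\in\mathcal C(s,t)$, then $c\le0$ and the error probability is one. Averaging over $z$ proves the lower bound. ∎

**Corollary 4.7** (The error exponent). *Let*

$$\mathcal E=\inf_{(s,t)\text{ admissible}}\{J(s,t)-\log\mathcal L(s,t)\}.$$

*For $6<b<\min(k,\rho-k)$ and $\gamma=\lambda_{k-b}/\lambda_{k+b}$,*

$$\Big(1-\frac6b\Big)\mathcal E-3\log(k\gamma)-2\ \le\ -\log\mathrm{Err}\ \le\ \Big(1+\frac{10}b\Big)\mathcal E+5\log(k\gamma)+5 .$$

*If $b=\frac12\min(k,\rho-k)$, then $\gamma\le9\alpha_1/\alpha_\rho$.*

*Proof.* Outside $[\lambda_{k+b},\lambda_{k-b}]$ we have $|k-\nu|\ge b$. Hence $\log(t/s)\le\log\gamma+2J/b$. Insert this in Theorem 4.6 and use $J\le J-\log\mathcal L$. The last claim follows from $\alpha_\rho(\rho-j)/j\le\lambda_j\le\alpha_1(\rho-j)/j$. ∎

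Thus $-\log\mathrm{Err}\sim\mathcal E$ along any sequence of problems with $b\to\infty$ and $\log(k\gamma)=o(\mathcal E)$. In this regime no valid upper bound can have an asymptotically larger exponent.

#### 4.4.1 Comment: Evaluating the ridge margin error

When $A=I$, the set $\mathcal C(s,t)$ is described by $\cos\angle(\delta,z)\le(t-s)/(2+s+t)$. So $\mathcal L$ is then an angular margin error, as one would expect from [7].

For general $A$, suppose $z=\delta/2+\xi$ with $\xi\sim\mathcal N(0,\Sigma)$, and put $v=(G_s+G_t)\delta$. By the triangle inequality, $z\in\mathcal C(s,t)$ implies $\delta^TG_t\delta\le\|\delta\|_D\|\xi\|_D-v^T\xi$. Gaussian concentration for Lipschitz functions [2] then gives

$$\mathcal L(s,t)\le\exp\left(-\frac{\big(\delta^TG_t\delta-\|\delta\|_D\sqrt{\operatorname{tr}D\Sigma}\big)_+^2}{2\big(\|v\|_\Sigma+\|\delta\|_D\sqrt{\lambda_{\max}(D\Sigma)}\big)^2}\right).$$

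The factor $g$ does not appear, and $\hat\Sigma$ may be singular.

### 4.5 Gaussian classes: A one-parameter exponent

We now take the setting of (1.1), with $\Sigma$ and $\hat\Sigma$ positive definite. Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $\Sigma$, and put

$$q(t)=\delta^T(\Sigma+tI)^{-1}\delta,\qquad\nu_\Sigma(t)=\operatorname{tr}\Sigma(\Sigma+tI)^{-1},$$

$$I_j(t)=\frac12\int_0^t(j-\nu_\Sigma(\lambda))_+\frac{d\lambda}\lambda,\qquad\mathcal E_j=\inf_{t>0}\Big\{\frac g8q(t)+I_j(t)\Big\}.$$

Since $q$ decreases, the infimum may be restricted to $t$ with $\nu_\Sigma(t)<j$.

**Theorem 4.8.** *For $1\le k<d$,*

$$\widehat{\mathrm{Err}}\le k^{1/4}(1+\mathcal E_k)e^{-\mathcal E_k}. \tag{4.6}$$

*If $\hat\Sigma=\Sigma$, then also*

$$\widehat{\mathrm{Err}}\ge\frac{e^{-\mathcal E_{k+1}}}{14(k+1)\sqrt{1+\mathcal E_{k+1}}}. \tag{4.7}$$

*For $0\le r<k$, let $\delta_r$ be the component of $\delta$ orthogonal to the first $r$ eigenvectors of $\Sigma$. Then, for any positive definite $\hat\Sigma$,*

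$$\mathcal E_k\ge\frac{k-r}2\log\Big(1+\frac g4\frac{\|\delta_r\|^2}{\tau_r}\Big),\quad\tau_r=\min\Big\{(d-r)\sigma_{r+1},\ (k-r)\sigma_{r+1}+\sum_{i>r}\sigma_i\Big\}. \tag{4.8}$$

*Proof.* Given $R$, the error is $\Phi\big(-\frac12\delta^TK\delta/\|K\delta\|_\Sigma\big)$. Put $q_R=\delta^TR^T(R\Sigma R^T)^{-1}R\delta$. The Kantorovich inequality and [5, Lemma 4.9] give

$$(\delta^TK\delta)^2/\|K\delta\|_\Sigma^2\ge g\,q_R .$$

That lemma assumes orthonormal rows, but both sides here depend only on the row space of $R$. Hence $\widehat{\mathrm{Err}}\le\frac12\mathrm E\,e^{-gq_R/8}$.

Apply Lemma 4.4 with $\Sigma$ in place of $A$, followed by Lemma 4.2(1). This gives $\Pr[q_R\le q(t)]\le\frac32k^{1/4}e^{-I_k(t)}$. Every $x\in(0,\mathcal E_k)$ equals $gq(t)/8$ for some $t>0$, so $\Pr[gq_R/8\le x]\le\frac32k^{1/4}e^{x-\mathcal E_k}$. Therefore

$$\mathrm E\,e^{-gq_R/8}=\int_0^\infty e^{-x}\Pr[gq_R/8\le x]\,dx\le\big(\tfrac32k^{1/4}\mathcal E_k+1\big)e^{-\mathcal E_k},$$

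which proves (4.6).

Now let $\hat\Sigma=\Sigma$ and $\nu_\Sigma(t)<k+1$. Parts 1 and 2 of Lemma 4.2 give $\Pr[N_t^\sigma=k+1]\ge e^{-2I_{k+1}(t)}/(4(k+1))$. When $k+1=d$, use instead of part 2 that all coins show heads as $\lambda\to0$. By Lemma 4.4,

$$\widehat{\mathrm{Err}}\ge\Phi\big(-\tfrac12\sqrt{q(t)}\big)\Pr[q_R\le q(t)]\ge\Phi\big(-\tfrac12\sqrt{q(t)}\big)\frac{e^{-I_{k+1}(t)}}{\pi(k+1)} .$$

For $x\ge0$ we have $\Phi(-x)\ge e^{-x^2/2}/(\sqrt{2\pi}(1+x))$ and $(1+x)^2\le3(1+x^2/2)$. Taking a minimising sequence of $t$ gives (4.7), because $\pi\sqrt{6\pi}<14$.

For (4.8), delete the first $r$ eigendirections and replace $k$ by $k-r$. This increases neither $q$ nor $I_k$, so it suffices to treat $r=0$. Let $n=\nu_\Sigma(t)<k$. Then $(\sigma_1+t)n\le\tau_0$, so $q(t)\ge n\|\delta\|^2/\tau_0$. For $\lambda\le t$ we have $\nu_\Sigma(\lambda)\le nt/\lambda$, so $2I_k(t)\ge k\log(k/n)-k+n$. With $\beta=g\|\delta\|^2/(4\tau_0)$, we conclude that

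$$2\mathcal E_k\ge\min_{n>0}\{(1+\beta)n+k\log(k/n)-k\}=k\log(1+\beta).\qquad∎$$

Taking $r=0$ shows that $\mathcal E_k$ is always at least the exponent in (1.1). It also shows that $d\sigma_1$ can be replaced by $\operatorname{tr}\Sigma+k\sigma_1$, which gives dimension-free behaviour of the kind found in [11, 12].

The gain can be unbounded. Let $k$ be even, let $\hat\Sigma=\Sigma$ have $k/2$ eigenvalues equal to $\sigma>1$ and all others equal to one, and let $\delta$ be orthogonal to the large directions. As $\sigma\to\infty$, the exponent in (1.1) tends to zero, as does its trace version. Yet (4.8) gives $\mathcal E_k\ge\frac k4\log(1+\|\delta\|^2/(4d))$ for every $\sigma$.

### 4.6 Bounds on the projected dimensionality $k$ and discussion

**Corollary 4.9.** *Let $0<\varepsilon<1$ and $\ell(\varepsilon)=\sqrt{2\log(3k^{1/4}/\varepsilon)}$.*

1. *For any query distribution, if $\sqrt{\nu(t)}+\ell(\varepsilon)\le\sqrt k\le\sqrt{\nu(s)}-\ell(\varepsilon)$, then $\mathrm{Err}\le\mathcal L(s,t)+\varepsilon$.*
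2. *In the setting of Section 4.5 with $m+1$ classes, suppose every pair of means has $gq(t)\ge8\log(m/\varepsilon)$. If $\sqrt k\ge\sqrt{\nu_\Sigma(t)}+\ell(\varepsilon/m)$, then the estimated error is at most $\varepsilon$.*
3. *For two classes with $\hat\Sigma=\Sigma$, suppose $\Phi(-\frac12\sqrt{q(t)})\ge2\varepsilon$. Then $\widehat{\mathrm{Err}}\le\varepsilon$ requires $\sqrt k\ge\sqrt{\nu_\Sigma(t)}-\sqrt{\log(9\sqrt k)}$.*

*Proof.* Consider a sum of independent Bernoulli variables with mean $n$. By Chernoff's inequality [2], its tail at $k$, on the side away from $n$, is at most $e^{-(k\log(k/n)-k+n)}\le e^{-(\sqrt k-\sqrt n)^2}$. We use this in Lemma 4.4 throughout.

For part 1, fix $z\notin\mathcal C(s,t)$ and set $u_\pm=\delta/\|\delta\|_D\pm z/\|z\|_D$. Then

$$u_+^TG_tu_+-u_-^TG_su_-=\frac{2\,\delta^T(G_s+G_t)z}{\|\delta\|_D\|z\|_D}-2>0 .$$

An error means $u_+^TKu_+\le u_-^TKu_-$. It therefore forces $u_+^TKu_+\le u_+^TG_tu_+$ or $u_-^TKu_->u_-^TG_su_-$. Each event has probability at most $\varepsilon/2$.

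For part 2, each pairwise error is at most $\frac12e^{-gq(t)/8}+\Pr[q_R\le q(t)]\le\varepsilon/m$. Sum over the $m$ incorrect classes.

For part 3, the hypotheses force $\Pr[q_R>q(t)]\ge1/2$. Hence $\Pr[N_t^\sigma\le k]\ge1/(9\sqrt k)$, and the tail bound gives the claim. ∎

The dimension proposed in [5, Corollary 4.10] is

$$k_0=\frac{8d\sigma_1\log(m/\varepsilon)}{g\min_{i\ne j}\|\hat\mu_i-\hat\mu_j\|^2}.$$

Whenever $k_0<d$, the choice $t=\sigma_1(d/k_0-1)$ meets the separation condition of part 2 and has $\nu_\Sigma(t)\le k_0$. The leading term in part 2 can thus always be taken at most $k_0$, and it is much smaller for rapidly decaying spectra. Parts 2 and 3 identify the relevant quantity: the effective dimension at the strongest ridge penalty that still separates the classes well enough.

## 5. CONCLUSIONS

The average error of compressed FLD is governed by one trade-off. A projection can behave like any precision matrix between two ridge inverses, at a cost $J(s,t)$ in log-probability, and the queries then at risk have mass $\mathcal L(s,t)$. This determines the error exponent for arbitrary class distributions and model covariances, up to the corrections in Corollary 4.7.

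We have not optimised the polynomial factors in Theorem 4.6. They can dominate when the error is large, when $k$ or $\rho-k$ is very small, or when the spectrum has a wide gap near its $k$th eigenvalue. Theorem 4.8 and Corollary 4.9 contain no factor $t/s$ and are preferable there. Our proofs use rotation invariance of $R$ and equal model priors, and we leave sparse projections and unequal priors open.

## 7. APPENDIX

*Proof of Lemma 4.5.* Write $B=U^TKU$. We show that almost every level set of $B$ is also a level set of an inverse Wishart form, and then compare the two Jacobians.

**Step 1: Coordinates.** Let $\mathcal R$ be the open set of $R$ for which $RAR^T$ is invertible and both $RU$ and $AKU-U$ have rank two. The last condition fails only if the column spaces of $U$ and $AR^T$ meet nontrivially. Since $k+2\le\rho$, the set $\mathcal R$ has probability one.

For $R\in\mathcal R$ put $Y=(RAR^T)^{-1}RU$ and $M=A-UB^{-1}U^T$. Then $MR^TY=AKU-U$, and $RMR^T$ is positive semidefinite with kernel spanned by $Y$. Differentiation gives

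$$dB=-Y^T(dR\,MR^T+RM\,dR^T)Y. \tag{7.1}$$

Both $Y$ and $MR^TY$ have rank two, so this differential maps onto the symmetric $2\times2$ matrices. Hence $B$ has a density $p$.

The quadratic form of $M$ vanishes on the plane spanned by $R^TY$, and this plane meets $\ker M$ only at zero. So $M$ has at least two negative eigenvalues. By Weyl's inequalities it has exactly two, $-t\le-s$, and the others satisfy $\alpha_{i+2}\le a_i\le\alpha_i$.

For $\lambda>0$, the solutions of $Mx=-\lambda x$ are precisely the vectors $G_\lambda Uv$ with $(B-Q_\lambda)v=0$. The case $s=t$ puts $B$ on the curve $\{Q_\lambda\}$, which is a null set. Otherwise, since both eigenvalues of $B-Q_\lambda$ increase strictly with $\lambda$, the larger vanishes at $s$ and the smaller at $t$. Thus $\Delta^{-1/2}(B-Q_t)\Delta^{-1/2}$ has eigenvalues $0$ and $1$, which is (4.2).

Conversely, each triple in (4.2) gives a positive definite $B$ whose matrix $M$ has negative eigenvalues $-t$ and $-s$. So the parametrisation is injective.

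**Step 2: The volume element.** Choose null vectors $v_t$ of $B-Q_t$ and $v_s$ of $B-Q_s$, scaled so that $O=[G_tUv_t,\ G_sUv_s]$ has unit columns. These columns are orthogonal, being eigenvectors of $M$. With $V=[v_t,v_s]$ we have $U^TO=BV$.

Differentiate $v_t^T(B-Q_t)v_t=0$, using $dQ_t/dt=-U^TG_t^2U$. This gives $v_t^T\,dB\,v_t=-dt$, and similarly $v_s^T\,dB\,v_s=-ds$.

Moreover, $\Delta^{1/2}v_t$ is orthogonal to $\omega$ and $\Delta^{1/2}v_s$ is parallel to it. So $V$ is invertible, and $|v_t^T(\partial_\theta B)v_s|=\|v_t\|_\Delta\|v_s\|_\Delta$. Congruence by $V$ has determinant $(\det V)^3$ on symmetric $2\times2$ matrices. Therefore

$$|\det V|^3\,dB_{11}\,dB_{12}\,dB_{22}=\|v_t\|_\Delta\|v_s\|_\Delta\,ds\,dt\,d\theta. \tag{7.2}$$

Now $\Delta=(t-s)U^TG_sG_tU$, and the commuting matrices $G_s,G_t$ satisfy $G_t\preceq G_s\preceq(t/s)G_t$. Hence

$$1\le\frac{\|v_t\|_\Delta^2}{t-s}\le\frac ts,\qquad\frac st\le\frac{\|v_s\|_\Delta^2}{t-s}\le1. \tag{7.3}$$

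**Step 3: A common level set.** Fix a value $B_0$ of the form (4.2), together with its $M$, $O$ and $V$. Put $\Lambda=\operatorname{diag}(t,s)$. Then

$$M=A-UB_0^{-1}U^T=A_0-O\Lambda O^T,\qquad A_0\succeq0,\quad A_0O=0 .$$

Let $\mathcal K=\ker A\cap\ker U^T$. On $\mathcal K^\perp$, the determinant of $A-UXU^T$ is a polynomial in the symmetric matrix $X$ that is nonzero at $X=-I$. After discarding a null set of $B_0$, we may therefore assume $\ker M=\mathcal K$.

Define $\tilde B=O^TR^T(RA_0R^T)^{-1}RO$. Since $RO$ is independent of $RA_0R^T$, this is the model of Lemma 4.3(2). We claim that both level sets $\{B=B_0\}$ and $\{\tilde B=\Lambda^{-1}\}$ equal

$$\mathcal F=\{R:\ RMR^T\succeq0\text{ has nullity two, and }R^Tx\notin\mathcal K\text{ for all }x\ne0\}.$$

Let $R\in\mathcal F$. If $AR^Tx=0$, then $x^TRMR^Tx\ge0$ forces $U^TR^Tx=0$, and so $x=0$. Thus $RAR^T$ is invertible. The same argument applies to $RA_0R^T$. Schur complements now show that $B_0-B$ and $\Lambda^{-1}-\tilde B$ have nullity two, so both vanish.

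Conversely, on either level set the Schur complement shows that $RMR^T\succeq0$ has nullity two, and invertibility of the relevant matrix excludes $R^Tx\in\mathcal K$. This proves the claim. Also $\mathcal F\subset\mathcal R$, because $B_0$ is invertible and $\ker M=\mathcal K$.

On $\mathcal F$, the matrix $\tilde Y=(RA_0R^T)^{-1}RO$ also spans $\ker RMR^T$. Hence $\tilde Y=YC$ with $C=B_0^{-1}U^TR^T\tilde Y$. Formula (7.1) holds for $\tilde B$ with $\tilde Y$ in place of $Y$, so $d\tilde B=C^T\,dB\,C$.

Let $\mu$ be surface measure on $\mathcal F$, multiplied by the Gaussian density and divided by the normal Jacobian of $\tilde B$. The coarea formula gives, for almost every $B_0$,

$$p(B_0)=\int_{\mathcal F}|\det C|^3\,d\mu,\qquad\mu(\mathcal F)=\frac{(st)^{3/2}}{4\pi}H_a(s,t). \tag{7.4}$$

The second identity is Lemma 4.3(2). It is valid at the particular value $\Lambda^{-1}$ because (4.1) came from a smooth change of variables with $\tilde B$ among the coordinates, which evaluates the integral over every level set.

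**Step 4: The Jacobian ratio.** On $\mathcal F$ write $R^T\tilde Y=O\Lambda^{-1}+X_\perp$. Then $O^TX_\perp=0$ and $X_\perp^TA_0X_\perp=\Lambda^{-1}$. With $F=(U^TO)^{-1}U^T$, we have

$$C=V\Lambda^{-1/2}(I+T)\Lambda^{-1/2},\qquad T=\Lambda^{1/2}FX_\perp\Lambda^{1/2}.$$

The columns of $X_\perp-OFX_\perp$ lie in $\ker U^T$, where the quadratic form of $M$ is nonnegative. Hence $X_\perp^TF^T\Lambda FX_\perp\preceq\Lambda^{-1}$, which says that $T^TT\preceq I$. In particular, $0\le\det(I+T)\le4$.

Multiplying $R$ on the right by the reflection along either column of $O$ preserves $\mathcal F$ and $\mu$. It changes the sign of the corresponding column of $T$. The average of $\det(I+T)$ over the four sign choices is one. By Jensen's inequality and the bound just proved, the average of its cube lies in $[1,16]$. So (7.4) gives

$$p(B_0)=c\,|\det V|^3(st)^{-3/2}\frac{H_a(s,t)}{4\pi}\qquad\text{for some }c\in[1,16].$$

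Passing to logarithmic coordinates by (7.2), we obtain

$$f=c\,\frac{H_a(s,t)}{4\pi}\cdot\frac{\|v_t\|_\Delta\|v_s\|_\Delta}{\sqrt{st}} .$$

By (7.3), the last factor lies between $1-s/t$ and $t/s$. This proves (4.3). ∎
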